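# How Much to Hedge against Input Uncertainty: Optimal Risk Formulations for Sensitive Objectives

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Zhou and Xie (2015) proposed to hedge against input uncertainty by minimizing a posterior risk measure of the cost, and asked when this pays and which risk measure to use. We study both questions for exponential-family inputs on a compact parameter set. The objective is bounded and may be discontinuous, provided that safety margin can be bought at a bounded price and high costs are not isolated in the input parameter. We measure the $L^k$ norm of the regret in units of $n^{-1/2}$ and relate it to one sensitivity index $s$. When $s$ is large, no rule can do appreciably better than $s$ at one parameter without doing far worse at another, and plug-in optimization has regret exponential in $s^2$ at some parameter. Among mixtures of Value-at-Risk with a regular tail, we characterize those whose regret is at most $s+O(\sqrt{\log(2+s)})$ uniformly over these objectives at interior parameters. For each $k$, a fixed coherent risk measure qualifies. Expectation, mean-variance, VaR, CVaR and the worst case all miss this bound by an unbounded factor, even when $k=1$.

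## 1 INTRODUCTION

The problem studied in this paper is

$$\min_{x\in\mathscr X}H(x,\theta^c), \tag{1}$$

where $H(x,\theta)$ is the mean cost of a simulated system under decision $x$ and input parameter $\theta$. The true parameter $\theta^c$ is known only through $n$ observations. Empirical simulation optimization (ESO) replaces $\theta^c$ by its maximum likelihood estimate. Zhou and Xie (2015) proposed instead the risk formulation

$$\min_{x\in\mathscr X}\rho\{H(x,\theta)\}, \tag{2}$$

where $\theta$ follows the posterior distribution and $\rho$ is the expectation, mean-variance, Value-at-Risk (VaR) or Conditional Value-at-Risk (CVaR).

In their M/M/1 experiment, (2) was better than ESO by orders of magnitude when the optimal queue was close to instability and data were scarce. It was worse in a moderately loaded queue. They attributed the difference to the sensitivity of the objective and left two questions open.

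- What measure of sensitivity, relative to the data size, makes hedging necessary?
- Where between averaging and worst-case optimization should $\rho$ lie?

Existing asymptotic comparisons mostly fix a smooth objective, so the boundary of instability eventually plays no role. We prove bounds whose constants do not depend on the height, steepness or location of such cliffs in the cost. Our setting has exponential-family inputs and the two conditions on the objective mentioned in the abstract.

Theorem 1 identifies the sensitivity index. It limits the performance of every decision rule, and ESO fails exponentially badly when the index is large. Theorem 2, the main result, gives necessary and sufficient conditions for a regular mixture of VaR to attain this limit on all objectives in the class. The conditions describe a narrow window that contains none of the customary choices. In particular, a decision maker who cares only about expected cost needs some risk aversion in (2) to obtain this guarantee, and CVaR at a fixed level does not supply enough.

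The bounds have the sharp leading constant as the index grows. When the index is bounded, as it is for Lipschitz objectives, they say nothing below the scale $n^{-1/2}$.

Section 2 reviews related work. Section 3 states and proves the theorems. Section 4 applies them to the queue of Zhou and Xie and to a second example, and Section 5 concludes.

## 2 LITERATURE REVIEW

Zhou and Xie (2015) studied pointwise consistency of (2). Wu, Zhu, and Zhou (2018) proved consistency of its solutions and asymptotic normality of its values. For smooth problems, Lam (2021) showed that regularized, robust and Bayesian methods do not improve on empirical optimization to first order. Lam and Wang (2026) showed, for a broad class of perturbations, that such improvement requires side information. Gains of order $n^{-2}$ from asymmetry in a smooth objective were obtained by Albert et al. (2025). These results do not cover an optimum within statistical reach of a cliff.

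A second line of work finds the least conservative method that meets a prescribed reliability guarantee. It includes Gupta (2019), Van Parys, Mohajerin Esfahani, and Kuhn (2021), Bennouna and Van Parys (2021), and Salač, Kupper, and Sutter (2025). Here no reliability level is prescribed. The right level depends on the objective, and we ask which fixed risk measures find it automatically.

Several ideas used below come from elsewhere. Our index is a likelihood-weighted minimax value, a type of criterion studied by Cattaneo (2013) and Grünwald (2023). Grünwald also explains why posterior expectations can be unreliable when the stakes are selected after seeing the data. Our integral test resembles the condition for converting a p-value into an e-value (Vovk and Wang 2021). Theorem 1 is a constrained risk inequality in the sense of Brown and Low (1996). One optimal risk measure for $k=1$ is the transform that Wang (2000) introduced for pricing. To our knowledge, the matching bounds and the characterization of the optimal risk measures are new.

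## 3 OPTIMAL RISK FORMULATIONS

Write $V(\theta)=\inf_xH(x,\theta)$. The decision space $\mathscr X$ is arbitrary, and $H$ is bounded and jointly measurable. None of the constants in our theorems depends on the bound.

**Assumption 1** The observations are i.i.d. from a minimal exponential family $f(\xi;\theta)=\exp\{\theta\cdot T(\xi)-A(\theta)\}$. The set $\Theta\subset\mathbb R^p$ is compact and convex, has nonempty interior, and lies in the interior of the natural parameter space. The prior density $\pi$ is continuous and positive on $\Theta$.

**Assumption 2** There is $L>0$ such that, for every $x$ and $t>0$, some decision $x_t$ satisfies
$$H(x_t,\theta)\le H(x,\theta')+Lt\qquad\text{for all }\theta,\theta'\in\Theta\text{ with }|\theta-\theta'|\le t.$$

**Assumption 3** For every $x$ and $\theta$ there is an open ball of radius $r$, with $\theta$ on its boundary, such that $H(x,\theta')\ge H(x,\theta)-L|\theta'-\theta|$ for all $\theta'\in\Theta$ in the ball.

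Assumption 2 says that a safety margin $t$ costs at most $Lt$. In a queue, $x_t$ adds capacity to $x$. The assumption implies that $V$ is $L$-Lipschitz, but it allows $H$ to jump. Assumption 3 excludes isolated spikes, which a posterior cannot see. By separation of convex sets, it holds for every $r$ if $H(x,\cdot)$ is a quasiconvex function plus an $L$-Lipschitz function.

Fix $k\ge1$. We judge a rule $\hat x$ by
$$D_k(\theta)=\big(E_\theta[H(\hat x,\theta)-V(\theta)]^k\big)^{1/k},\qquad \bar D_k(\theta)=\frac{\sqrt n}{L}D_k(\theta).$$
Thus $D_1$ is the expected regret, and $(D_2/V)^2$ is the criterion of Zhou and Xie. Let
$$K(\theta^c,\theta)=A(\theta)-A(\theta^c)-\nabla A(\theta^c)\cdot(\theta-\theta^c)$$
be the Kullback–Leibler divergence. The *sensitivity index* $s_n$ is defined by

$$\omega_n(\theta^c)=\inf_x\sup_{\theta\in\Theta}\,[H(x,\theta)-V(\theta^c)]\,e^{-nK(\theta^c,\theta)/k},\qquad s_n(\theta^c)=\frac{\sqrt n}{L}\,\omega_n(\theta^c). \tag{3}$$

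The index is large when every nearly optimal decision is very costly under some input that the data cannot reliably exclude.

Let $\Phi$ be the standard normal distribution function and $\bar\Phi=1-\Phi$. For a probability measure $\nu$ on $\mathbb R$, define

$$\rho_\nu\{G\}=\int \mathrm{VaR}_{\Phi(z)}\{G\}\,\nu(dz). \tag{4}$$

This is a distortion risk measure with its levels written as normal scores. A standard normal $\nu$ gives the expectation, a standard normal truncated from below gives CVaR, and a point mass gives VaR. All three satisfy the following regularity condition.

**Assumption 4** The measure $\nu$ has a finite first moment. On some half-line $[z_0,\infty)$, with $z_0\ge1$, it has a continuous nonincreasing density $w$, possibly zero, and $\ell(z)=w(z)^ke^{z^2/2}$ is monotone there.

Fix $r>0$ and a nonempty compact set $\Theta_0$ in the interior of $\Theta$. The positive constants $c,C,n_0$ may depend on the input model, $\pi$, $\Theta_0$, $r$, $k$ and $\nu$. They do not depend on $H$, $L$, $n$ or $\theta^c$.

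**Theorem 1** Let Assumptions 1 and 2 hold, and let $n\ge n_0$ and $\theta^c\in\Theta$. For any rule, put
$$\Gamma=\sup_{\theta\in\Theta}\bar D_k(\theta)\,e^{-\sqrt n|\theta-\theta^c|}.$$

(i) Every rule satisfies $\bar D_k(\theta^c)\ge s_n(\theta^c)-C\sqrt{\log(2+\Gamma)}$.

(ii) ESO satisfies $\Gamma\ge\exp\{c\,s_n(\theta^c)^2\}-2$.

(iii) For all $\theta\in\Theta$, $|s_n(\theta)-s_n(\theta^c)|\le C\sqrt n|\theta-\theta^c|$.

Suppose a rule has $\bar D_k=O(1+s_n)$ on $\Theta$. By (iii), $\Gamma=O(1+s_n(\theta^c))$. By (i), the rule then has
$$\bar D_k\ge s_n-O\big(\sqrt{\log(2+s_n)}\big)$$
at every parameter. For this conclusion at $\theta^c$, the hypothesis is needed only on a ball of radius $\delta$ about $\theta^c$, provided the oscillation of $H$ is at most $Le^{\delta\sqrt n}/\sqrt n$. The next theorem determines which formulations attain this bound.

**Theorem 2** Let Assumptions 1 and 4 hold. The following statements are equivalent. In (ii) and (iii), the inequality is required for all $n\ge n_0$, all $\theta^c\in\Theta_0$, all objectives satisfying Assumptions 2 and 3, and all measurable solutions $\hat x$ of (2) with $\rho=\rho_\nu$.

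(i) The tail of $\nu$ satisfies both

$$\int_{z_0}^\infty\frac{z^{p-1}}{\ell(z)}\,dz<\infty \tag{5}$$

and

$$\ell(z)\le e^{Cz}\quad\text{for some }C\text{ and all }z\ge z_0. \tag{6}$$

(ii) For some $C$ and $n_0$, $\ \bar D_k(\theta^c)\le s_n(\theta^c)+C\sqrt{\log(2+s_n(\theta^c))}$.

(iii) For some $C$ and $n_0$, $\ \bar D_k(\theta^c)\le C(1+s_n(\theta^c))$.

Condition (5) demands enough risk aversion, and (6) forbids too much. A formulation of this type either has the sharp leading constant or loses an unbounded factor.

**Corollary 1** Let Assumption 1 hold and let $k\ge1$. For any $\gamma>0$, the measure $\nu$ with density proportional to

$$\exp\{-(z-\gamma)^2/(2k)\}\,I\{z\ge0\} \tag{7}$$

gives a coherent risk measure satisfying Theorem 2(ii), in every dimension $p$. Statement (iii) fails for ESO, expectation, mean-variance with a fixed weight, VaR and CVaR at a fixed level, and the worst case over $\Theta$.

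The choice (7) requires no knowledge of $L$ or of the cliffs, and it does not change with $n$. For $k=1$ one can also take $\nu=N(\gamma,1)$, which is the Wang transform.

### 3.1 Proof of Theorem 1

In this subsection and the next, divide $H$ by $L$, so that $L=1$. Choose $\kappa_1,\kappa_2>0$ with $\kappa_1I\preceq\nabla^2A\preceq\kappa_2I$ on $\Theta$. Put
$$v=\sqrt n(\theta-\theta^c),\qquad d(\theta)=\sqrt{2nK(\theta^c,\theta)}.$$
Integrals in $v$ run over the image of $\Theta$. We have $\sqrt{\kappa_1}|v|\le d\le\sqrt{\kappa_2}|v|$.

The gradients of $K$ in $\theta$ and $\theta^c$ are $\nabla A(\theta)-\nabla A(\theta^c)$ and $-\nabla^2A(\theta^c)(\theta-\theta^c)$. Hence $d$ is $C\sqrt n$-Lipschitz in each argument. It also decreases at rate at least $c_1\sqrt n$, where $c_1=\kappa_1/\sqrt{\kappa_2}$, as $\theta$ moves straight toward $\theta^c$. Applying Assumption 2 along this segment gives, for $\omega\ge0$,

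$$H(x,\cdot)\le V(\theta^c)+\omega e^{d^2/(2k)}\quad\Longrightarrow\quad H(x_t,\cdot)\le V(\theta^c)+t+\omega e^{(d-c_1\sqrt n\,t)_+^2/(2k)}. \tag{8}$$

To prove (iii), take $\theta_1\in\Theta$ and $\omega>\omega_n(\theta^c)$. For $t=C|\theta_1-\theta^c|$, we have $(d(\theta)-c_1\sqrt n\,t)_+^2\le2nK(\theta_1,\theta)$ for all $\theta$. Thus (8) gives $\omega_n(\theta_1)\le\omega+t+|\theta_1-\theta^c|$. Exchanging the two parameters proves (iii).

Next let $\bar T$ be the sample mean of $T(\xi_i)$, and put $S=\sqrt n(\bar T-\nabla A(\theta^c))$ and $W=|S|$. The likelihood ratio of $\theta$ to $\theta^c$ is

$$\Lambda(\theta)=\exp\{S\cdot v-d(\theta)^2/2\}. \tag{9}$$

Since $E_{\theta^c}e^{y\cdot S}=\exp\{nK(\theta^c,\theta^c+y/\sqrt n)\}$, we have

$$E_{\theta^c}e^{2W}\le C\qquad(\theta^c\in\Theta,\ n\ge n_0). \tag{10}$$

Write $R(\theta)=H(\hat x,\theta)-V(\theta)\ge0$, and define $U\ge0$ by
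$$U^k=\int R(\theta)^k\Lambda(\theta)e^{-(k+1)|v|}\,dv.$$
A change of measure gives $E_{\theta^c}U^k\le C(\Gamma/\sqrt n)^k$.

Let $b=C(1+W)$ with $C$ large. For any $\theta_1\in\Theta$, the points of $\Theta$ within $n^{-1/2}$ of $\theta_1$ have $v$-volume at least $c$, because $\Theta$ is a convex body. On this set, (9) gives $\Lambda e^{-(k+1)|v|}\ge e^{-(d(\theta_1)+b)^2/2}$. The set therefore contains a point $\theta_2$ with

$$R(\theta_2)\le CUe^{(d(\theta_1)+b)^2/(2k)}. \tag{11}$$

Let $\theta_*\in\Theta$ satisfy $|\theta_*-\theta^c|\le2W/(\kappa_1\sqrt n)$. Set
$$a=\sqrt{2k\log(2+\sqrt nU)},\qquad t=C(a+b)/\sqrt n,$$
with $C$ large. For each realization of the data, we use $\hat x_t$ as a candidate in (3).

If $d(\theta)\le a+b$, then $|\theta-\theta_*|\le t$, and so
$$H(\hat x_t,\theta)-V(\theta^c)\le R(\theta_*)+2t.$$

If $d(\theta)>a+b$, move $\theta$ toward $\theta^c$ by at most $(a+b)/(c_1\sqrt n)$ to reach a point $\theta_1$ with $d(\theta_1)\le d(\theta)-a-b$. The point $\theta_2$ in (11) is within $t$ of $\theta$. Hence
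$$H(\hat x_t,\theta)-V(\theta^c)\le t+\frac{C(1+d(\theta))}{\sqrt n}+CUe^{(d(\theta)-a)^2/(2k)}.$$
Here $(d-a)^2\le d^2-a^2$ and $Ue^{-a^2/(2k)}\le n^{-1/2}$.

Multiplying by $e^{-d^2/(2k)}$ in both cases yields
$$\omega_n(\theta^c)\le R(\theta_*)+\frac C{\sqrt n}\Big(1+W+\sqrt{\log(2+\sqrt nU)}\Big).$$
By (10) and Jensen's inequality,
$$s_n(\theta^c)\le\sqrt n\,E_{\theta^c}R(\theta_*)+C\sqrt{\log(2+\Gamma)}.$$

Taking $\theta_*=\theta^c$ proves (i). For (ii), let $\theta_*$ be the maximum likelihood estimate over $\Theta$. It is within the required distance by (9), since $\Lambda(\theta_*)\ge1$, and ESO has $R(\theta_*)=0$. ∎

### 3.2 Sufficiency of the tail conditions

Let $\Pi$ denote the posterior. For a bounded measurable function $G$ on $\Theta$, put
$$q_G(z)=\mathrm{VaR}_{\Phi(z)}\{G\}=\inf\{y:\Pi(G\le y)\ge\Phi(z)\},$$
and abbreviate $q_{H(x,\cdot)}$ to $q_x$. We need two lemmas. The first shows that a safety margin shifts the whole quantile function.

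**Lemma 1** There is $c_2>0$ such that, for all data, $x$, $t>0$ and $z$,
$$q_{x_t}(z)\le q_x(z-c_2\sqrt n\,t)+t.$$

*Proof.* Write $E^t$ for the $t$-neighborhood of a set $E$. Put $P^+(E)=\liminf_{t\downarrow0}[P(E^t)-P(E)]/t$ and $\mathcal I=\Phi'\circ\Phi^{-1}$. We use two published facts.

- If $P$ has density $e^{-Q}$ on a convex set and $Q-\lambda^2|\theta|^2/2$ is convex, then $P^+(E)\ge\lambda\mathcal I(P(E))$ for all Borel sets $E$ (Bakry and Ledoux 1996; see also Caffarelli 2000).
- For an absolutely continuous $P$, this inequality for all $E$ is equivalent to $\Phi^{-1}(P(E^t))\ge\Phi^{-1}(P(E))+\lambda t$ for all $E$ and $t>0$ (Bobkov and Houdré 1997).

The first fact applies, with $\lambda=\sqrt{n\kappa_1}$, to the posterior $\Pi_0$ under the uniform prior. We have $\beta^{-1}\le d\Pi/d\Pi_0\le\beta$, where $\beta=\max\pi/\min\pi$. The function $\mathcal I$ is concave, symmetric about $1/2$, and zero at $0$. Therefore
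$$\Pi^+(E)\ge\beta^{-2}\sqrt{n\kappa_1}\,\mathcal I(\Pi(E)).$$
Put $c_2=\beta^{-2}\sqrt{\kappa_1}$ and apply the second fact to $E=\{H(x,\cdot)\le q_x(z-c_2\sqrt n\,t)\}$. It gives $\Pi(E^t)\ge\Phi(z)$. On $E^t\cap\Theta$, Assumption 2 bounds $H(x_t,\cdot)$ by $q_x(z-c_2\sqrt n\,t)+t$. ∎

The second lemma relates posterior quantiles to the true cost, simultaneously for all decisions.

**Lemma 2** Let $\theta^c\in\Theta_0$ and $n\ge n_0$.

(a) For some $C_1$ and all $z$, $q_d(z)\le z_++C_1(1+W)$.

(b) There is a random variable $\zeta$ such that $H(x,\theta^c)\le q_x(\zeta)+n^{-1/2}$ for all $x$. If (5) holds, then
$$E_{\theta^c}\big[w(\zeta)^{-k}I\{\zeta>z_0\}\big]\le C.$$

*Proof.* The posterior density of $v$ is $\Lambda\pi/B$, where $B=\int\Lambda\pi\,dv$. Put $\widetilde W=\min(W,\sqrt n)$ and $v_0=c_3\widetilde WS/|S|$, with $v_0=0$ if $S=0$. For small $c_3$, the unit ball about $v_0$ lies in the domain of integration. On at least half of it, $S\cdot(v-v_0)\ge0$. There the exponent in (9) is at least $c_3\widetilde W^2-\kappa_2(c_3^2\widetilde W^2+1)$. Hence

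$$B\ge ce^{c\widetilde W^2}. \tag{12}$$

(a) Take $z\ge0$ and $b=C_1(1+W)$ with $C_1$ large. Then $S\cdot v\le bd/4$. On $\{d>z+b\}$ we also have $d^2/2\ge z^2/2+bd/2$. It follows that
$$\Pi(d>z+b)\le Ce^{-z^2/2}\int_{d>z+b}e^{-bd/4}\,dv\le Ce^{-z^2/2-b(z+b)/8}\le\bar\Phi(z).$$
This proves (a) for $z\ge0$, and monotonicity gives it for $z<0$.

(b) Let the ball in Assumption 3 for $(x,\theta^c)$ have center $\theta^c+r\mathbf e$, where $|\mathbf e|=1$. By symmetry, the set
$$\{v:|v|\le\tfrac12,\ |S\cdot v|\le1,\ \mathbf e\cdot v>0\}$$
has volume at least $c/(1+W)$. Translate it by $\mathbf e/(r\sqrt n)$. The translated points satisfy $|v|\le1$ and $|v|^2<2r\sqrt n\,\mathbf e\cdot v$, so they correspond to points of $\Theta$ in the ball. At these points $H(x,\theta)\ge H(x,\theta^c)-n^{-1/2}$. By (9), their posterior probability is at least $2\varepsilon$, where
$$\varepsilon=\frac{c\,e^{-W/(r\sqrt n)}}{B(1+W)}$$
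does not depend on $x$. Defining $\zeta$ by $\bar\Phi(\zeta)=\varepsilon$ proves the first claim.

Under (5) and Assumption 4, $w$ is positive and $\ell$ is nondecreasing. By (12), $\zeta\ge c(1+\widetilde W)$ on $\{\zeta>z_0\}$. On that event we also have $e^{\zeta^2/2}\le1/(\zeta\varepsilon)$. Since $1+W\le(1+\widetilde W)(1+W/\sqrt n)$,
$$w(\zeta)^{-k}=\frac{e^{\zeta^2/2}}{\ell(\zeta)}\le CB\,e^{CW/\sqrt n}g(\widetilde W),\qquad g(y)=\frac1{\ell(\max(z_0,cy))}.$$
The function $g$ is bounded and nonincreasing. By the definition of $B$,

$$E_{\theta^c}\big[Be^{CW/\sqrt n}g(\widetilde W)\big]=\int E_\theta\big[e^{CW/\sqrt n}g(\widetilde W)\big]\pi(\theta)\,dv. \tag{13}$$

Under $\theta$, the variable $W'=\sqrt n|\bar T-\nabla A(\theta)|$ satisfies (10). Moreover,
$$\kappa_1|v|-W'\le W\le\kappa_2|v|+W',\qquad |v|\le C\sqrt n.$$
Splitting according to whether $W'\le\kappa_1|v|/2$ bounds the integrand in (13) by $Cg(c|v|)+Ce^{-c|v|}$. Its integral over $\mathbb R^p$ is finite by (5). ∎

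We now prove that (i) implies (ii) in Theorem 2. Write $q=q_{\hat x}$ and $s=s_n(\theta^c)$.

First, we bound the optimal value of (2). Put $\omega=\omega_n(\theta^c)+n^{-1/2}$ and choose $x$ satisfying the hypothesis of (8). Choose $t$ so that $c_1\sqrt n\,t=C_1(1+W)+a$, where $a>0$. By (8) and Lemma 2(a),
$$q_{x_t}(z)\le V(\theta^c)+t+\omega e^{(z-a)_+^2/(2k)}.$$
When $a$ exceeds a large constant, (6) gives
$$\int_a^\infty e^{(z-a)^2/(2k)}w(z)\,dz\le\int_a^\infty e^{-az/(4k)}\,dz\le e^{-a^2/(4k)}.$$
Take $a=C\sqrt{\log(2+s)}$, so that $\omega e^{-a^2/(4k)}\le n^{-1/2}$. Optimality of $\hat x$ yields

$$\int q\,d\nu\le V(\theta^c)+\omega_n(\theta^c)+\frac{C(a+W)}{\sqrt n}. \tag{14}$$

Second, we show that the quantile function of an optimal decision cannot rise quickly. Compare $\hat x$ with $\hat x_t$ for $t=h/(c_2\sqrt n)$. Lemma 1 gives

$$\int[q(y)-q(y-h)]\,\nu(dy)\le\frac h{c_2\sqrt n}\qquad\text{for all }h>0. \tag{15}$$

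The integrand is nonnegative. For $z\ge z_0$, the left side is therefore at least
$$w(z+h)\int_{z_0}^{z+h}[q(y)-q(y-h)]\,dy\ \ge\ w(z+h)\,h\,[q(z)-q(z_0)].$$
Letting $h\downarrow0$ gives

$$q(z)\le q(z_0)+\frac1{c_2\sqrt n\,w(z)}\qquad(z\ge z_0). \tag{16}$$

For $z<z_0$, take $h=z_0+1-z$ in (15) and keep only $y\in[z_0,z_0+1]$. This gives $q(z_0)-q(z)\le C(1+|z|)/\sqrt n$, an inequality that is trivial for $z\ge z_0$. Integration against $\nu$ gives

$$q(z_0)\le\int q\,d\nu+\frac C{\sqrt n}. \tag{17}$$

Last, combine Lemma 2(b) with (14), (16) and (17):
$$0\le\sqrt n\,[H(\hat x,\theta^c)-V(\theta^c)]\le s+C\Big(a+W+\frac{I\{\zeta>z_0\}}{w(\zeta)}\Big).$$
Taking $L^k$ norms, and using (10) and Lemma 2(b), proves (ii). Clearly (ii) implies (iii). ∎

### 3.3 Necessity of the tail conditions

Suppose (i) fails. We construct objectives for which $\limsup_ns_n(\theta^c)$ is bounded by a fixed constant while $\liminf_n\bar D_k(\theta^c)$ is as large as we please.

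Fix $\theta^c\in\Theta_0$, and put $J=\nabla^2A(\theta^c)$, $u=J^{1/2}v$ and $Y_n=J^{-1/2}S$. Then $Y_n$ converges in distribution to $Y\sim N(0,I)$. Along any sequence of data with $Y_n\to y$, the posterior of $u$ converges in total variation to $N(y,I)$, by (9) and dominated convergence.

Each decision below has cost $H=n^{-1/2}h(u)$, where

$$h(u)=G(\mathbf e\cdot u)+m+a\,I\{\mathbf e\cdot u<b-m\}. \tag{18}$$

Here $\mathbf e$ is a unit vector, $G$ is nonincreasing and 3-Lipschitz, and $a\ge0$. Every decision is available with all margins $m\in[0,m_n]$, where $m_n\to\infty$ is large enough to make the indicator vanish on $\Theta$. Increasing $m$ verifies Assumption 2 with $L=4\sqrt{\kappa_2}$. The cost is quasiconvex, so Assumption 3 holds.

Quantiles are additive for nonincreasing functions of the same variable. The limiting form of $\sqrt n\,\rho_\nu\{H\}$ is thus

$$F=\int G(\mathbf e\cdot y-z)\,\nu(dz)+m+a\,\psi(\mathbf e\cdot y-b+m),\qquad\psi(z)=\nu((z,\infty)). \tag{19}$$

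More precisely, along a convergent sequence of decisions the first term converges, because Lemma 2(a) bounds the quantiles of $\mathbf e\cdot u$ by $C(1+W+|z|)$. The last term has lower limit at least its value in (19). It converges if $a=0$ or if $\psi$ is continuous at the argument.

In each construction, $F$ has a minimizer at which this convergence holds. The optimal margins stay bounded, and the other decision variables range over a compact set. Hence every cluster point of solutions of (2) minimizes $F$. Solutions exist by lower semicontinuity. Lower bounds on their regret pass to expectations by the Skorokhod representation and Fatou's lemma. Regret is stated below in units of $n^{-1/2}$.

*First, suppose $w$ vanishes beyond some $z_1\ge z_0$.* Offer the decisions
$$h=1+m\qquad\text{and}\qquad h=m+aI\{u_1<1-m\}.$$
The first shows that $s_n\le1/L$. If $y_1>z_1+2$, the unique minimizer of $F$ is the second with $m=0$. Every nearby decision has regret at least $a-1$ at $u=0$. This event has positive probability and $a$ is arbitrary, so (iii) fails.

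*Second, suppose (6) fails.* Given $N>0$, choose $z>z_0+N+3$ with $\ell(z)^{1/k}e^{-(N+3)z/k}>N$. Put $b'=z-N-3$ and $a=e^{b'^2/(2k)}$, and offer
$$h=N+m\qquad\text{and}\qquad h=m+aI\{u_1<-b'-m\}.$$
Here $V(\theta^c)=0$. Since $d\to|u|$ locally uniformly and $d\ge c|u|$, the second decision with $m=0$ shows that $\limsup s_n\le1/L$. If $|y|<1$ and $m\le N$, the second decision has
$$F\ge a\psi(z-1)\ge aw(z)>N.$$
It also has $F>N$ if $m>N$. The first decision is therefore chosen, with regret at least $N$. Again (iii) fails.

*Last, suppose $w>0$ and (6) holds, but (5) fails.* We arrange that, for many values of $y$, the chosen decision has a cliff of height proportional to $1/w(|y|)$ that just covers the true parameter.

We first check that $\psi\le C_0w$ on $[z_0,\infty)$ for some $C_0$. If $\ell$ is nonincreasing, this follows from $w(z+z')\le w(z)e^{-z'^2/(2k)}$ for $z'\ge0$. If $\ell$ is nondecreasing, then $w(z)\ge ce^{-z^2/(2k)}$. By (6), $\psi(z+C')\le Ce^{-z^2/(2k)}$ for a suitable $C'$. The claim follows because $\psi(z)\le C'w(z)+\psi(z+C')$.

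Choose an integer $N$ with $\nu([-N,N])\ge3/4$. Since (5) fails, there is a progression $z_j=z_1+(j-1)(2N+5)$, with $z_1>z_0$, such that

$$\sum_j\int_{z_j}^{z_j+1}z^{p-1}e^{-z^2/2}w(z)^{-k}\,dz=\infty. \tag{20}$$

Fix $\delta\in(0,1)$ and an integer $j_0$. For $t\in[z_j,z_j+1]$, define
$$\eta=\frac1{4(1+C_0)},\qquad a(t)=\frac\eta{w(t)},\qquad g_j(t)=-\eta(t-z_j)-a(t)\psi(t)\in[-\tfrac14,0].$$
Let $\chi(z)=\min\{1,(|z|-N-2)_+\}$. For each unit vector $\mathbf e$, each $j\le j_0$ and each such $t$, offer
$$h=-2\,\mathbf e\cdot u+\chi(\mathbf e\cdot u-z_j)+g_j(t)+m+a(t)I\{\mathbf e\cdot u<\delta-m\}.$$
Offer also the safe decision $h=-2u_1+2+m$. Then $-1/4\le\sqrt nV(\theta^c)\le2$. The safe decision shows that $s_n\le C$, independently of $\delta$ and $j_0$.

Suppose $z=|y|-\delta$ lies in $(z_j,z_j+1)$ for some $j\le j_0$. Since $F$ is strictly decreasing in $\mathbf e\cdot y$, the best direction is $\mathbf e=y/|y|$. Subtract the common term $-2|y|+2\int z'\,\nu(dz')$. The safe decision then has value at least $2$, and a decision with index $i$ has value

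$$\int\chi(|y|-z'-z_i)\,\nu(dz')+\big[g_i(t)+m+a(t)\psi(z+m)\big]. \tag{21}$$

For $i\ne j$, the integral is at least $3/4$ and the bracket is at least $-1/4$. For $i=j$, the integral is at most $1/4$ and the bracket equals
$$-\eta(z-z_j)+(1-\eta)m+a(t)\big[\psi(z+m)-\psi(t)+w(t)(z+m-t)\big].$$
The last term is nonnegative, because $\psi$ is convex on $[z_0,\infty)$ with derivative $-w$. It vanishes at $t=z$, $m=0$. Thus every minimizer of (21) has $i=j$, $m=0$ and $w(t)=w(z)$.

Solutions of (2) therefore eventually have $m<\delta$. Their regret at $u=0$ has lower limit at least $\eta/w(z)-3$. Consequently,
$$\liminf_n\,(L\bar D_k)^k\ge\sum_{j\le j_0}E\Big[\Big(\frac\eta{w(|Y|-\delta)}-3\Big)_+^kI\{z_j<|Y|-\delta<z_j+1\}\Big].$$
The density of $|Y|$ is proportional to $z^{p-1}e^{-z^2/2}$, and $w(z)\to0$. Let $\delta\downarrow0$ and then $j_0\to\infty$. By (20), the right side is unbounded. This completes the proof of Theorem 2. ∎

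*Proof of Corollary 1.* For (7), $\ell(z)$ is proportional to $e^{\gamma z}$, so Assumption 4, (5) and (6) hold. The ratio of (7) to the standard normal density is nondecreasing. Hence $\rho_\nu$ is a spectral risk measure and is coherent (Acerbi 2002).

For expectation and CVaR, $\ell(z)$ is eventually proportional to $e^{-(k-1)z^2/2}$. For VaR it is eventually zero. In each case (5) fails. In the last construction, the posterior variance of $H$ is $O(1/n)$ uniformly over decisions, so mean-variance has the same limit (19) as expectation. ESO chooses the decision with the cliff in the first construction. The worst-case formulation chooses the constant decision in the second, whenever $b'$ is large enough that $a>N$. ∎

## 4 TWO EXAMPLES

### 4.1 The M/M/1 queue

Take the queue of Zhou and Xie, with unknown arrival rate $\theta$ in a compact interval $\Theta\subset(0,\infty)$. Use the service rate $\mu$ as the decision and divide the cost by the unit capacity cost. Then
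$$H(\mu,\theta)=\begin{cases}\min\{\mu+\sigma^2/(\mu-\theta),\,M\},&\mu>\theta,\\ M,&\mu\le\theta.\end{cases}$$
Here $\sigma$ is the optimal spare capacity, and we fix $M>\max\Theta$. Assumption 2 holds with $L=1$ and $\mu_t=\mu+t$, for every $\sigma$. Assumption 3 holds because the cost is monotone in $\theta$.

The assumptions also hold for Jackson networks with unknown external arrival rates, station loads $R_j\cdot\theta$, and cost $\sum_j[c_j\mu_j+h_j/(\mu_j-R_j\cdot\theta)]$ capped in the same way. That cost is quasiconvex in $\theta$, and one can take $L=\sum_jc_j|R_j|$.

**Proposition 1** In the M/M/1 queue, fix an interior $\theta^c$ and put $u_n=\theta^c\sqrt{k\log n/n}$. Let $\sigma=\sigma_n$ satisfy $\sigma_n/u_n\to\lambda\in[0,\infty)$.

(i) We have $\omega_n(\theta^c)=[(1-\lambda)_+^2+o(1)]u_n$. Thus $s_n\to\infty$ if $\lambda<1$. If $\lambda>1$, then $s_n=O(1)$.

(ii) Let $k=2$ and $\lambda=0$. Formulation (7) has $D_2\le(1+o(1))\theta^c\sqrt{2\log n/n}$. Expectation, mean-variance, VaR and CVaR, applied to $H$ with fixed parameters, have $D_2\ge n^{-1/4-o(1)}$. ESO has $D_2\ge n^{-o(1)}$.

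*Proof.* Fix a small $\eta>0$. For fixed $y$, the weight in (3) at $\theta=\theta^c+yu_n$ is $n^{-y^2/2+o(1)}$. Write $u=\mu-\theta^c$. Below the cap, the regret at $\theta^c$ is $(u-\sigma)^2/u$.

(i) If $u\le(1-\eta)u_n$, the unstable parameter $\theta^c+(1-\eta)u_n$ makes the supremum in (3) of larger order than $u_n$. Otherwise, taking $\theta=\theta^c$ gives at least $[(1-\eta-\lambda)_+^2/(1-\eta)+o(1)]u_n$.

For the upper bound, take $u=\max\{(1+\eta)^2u_n,\sigma\}$. When $\theta-\theta^c\le u/(1+\eta)$,
$$H(\mu,\theta)-V(\theta^c)\le\frac{(u-\sigma)^2}u+\Big(1+\frac1\eta\Big)(\theta-\theta^c)_+.$$
After weighting, the last term is $O(n^{-1/2})$. Larger values of $\theta$ have weight $o(n^{-1/2})$. Letting $\eta\downarrow0$ gives the formula. If $\lambda>1$, a small fixed $\eta$ gives $u=\sigma$, and hence $s_n=O(1)$.

(ii) The first claim follows from (i) and Theorem 2. Let the estimate $\hat\theta$ lie in a fixed small neighborhood of $\theta^c$. Put $u'=\hat\theta\sqrt{\log n/n}$ and $\mu_0=\hat\theta+(1+\eta)^2u'$.

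Lemma 2(a), centered at $\hat\theta$ where $W=0$, shows that $\theta>\hat\theta+(1+\eta)u'$ has posterior probability $o(u_n)$. Elsewhere the congestion cost at $\mu_0$ is at most $\sigma^2/(\eta u')=o(u_n)$. Thus $H(\mu_0,\theta)-\mu_0\in[0,M]$ has posterior mean and variance $o(u_n)$.

Each of the four functionals therefore equals $\mu_0+o(u_n)$ at $\mu_0$. Each is at least $\min(\mu,M)$ at any $\mu$, so its minimizer is eventually at most $\hat\theta+(1+\eta)^3u'$. By Cramér's moderate deviation theorem, this is below $\theta^c$ with probability $n^{-(1+\eta)^6/2+o(1)}$. The regret is then $M-V(\theta^c)$. Letting $\eta\downarrow0$ proves the second claim.

ESO uses $\hat\theta+\sigma$. Since $\sigma=o(u_n)$, this is unstable with probability $n^{-o(1)}$. ∎

The sensitive regime is thus approximately $n(\sigma/\theta^c)^2<k\log n$. In the first case of Zhou and Xie, $\sigma/\theta^c=0.1$, and with $k=2$ the inequality holds up to about $n=1450$. In their second case, $\sigma/\theta^c=1$, and it never holds. This boundary is asymptotic, but it agrees with their tables. In the first case ESO is far worse for $n\le100$ and comparable at $n=1000$. In the second case hedging brings no gain.

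### 4.2 A fixed objective on which averaging loses

The objectives in Section 3.3 change with $n$. Averaging can also lose an unbounded factor in expected regret on one fixed objective.

Let the inputs be $N(\theta,I)$, with a uniform prior on the unit ball of $\mathbb R^p$ and $\theta^c=0$. A decision consists of a unit vector $\mathbf e$ and a level $\mu\in[-1,1]$, with cost
$$H=\mu+3I\{\mathbf e\cdot\theta>\mu\}.$$
Assumptions 2 and 3 hold with $L=1$. For $k=1$, the choice $\mu=\sqrt{\log n/n}$ shows that $\omega_n(0)\le(1+o(1))\sqrt{\log n/n}$. By Theorem 2, the expected regret of (7) obeys the same bound.

When $|\bar T|\le1/2$, the posterior mean cost is $\mu+3\bar\Phi(\sqrt n(\mu-\mathbf e\cdot\bar T))$, up to an exponentially small error. Its minimizer has $\mu=-|\bar T|+z_n/\sqrt n$, again up to an exponentially small error, where $z_n>0$ solves $3\sqrt n\,\Phi'(z_n)=1$.

The regret is at least $2$ whenever $\mu<0$. By the chi-square tail, this event has probability of order
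$$z_n^{p-2}e^{-z_n^2/2}\asymp\frac{(\log n)^{p/2-1}}{\sqrt n}.$$
The expected regret of the expectation formulation therefore exceeds that of (7) by a factor of at least $c(\log n)^{(p-3)/2}$. This is unbounded for $p\ge4$.

## 5 CONCLUSION AND FUTURE DIRECTIONS

Under Assumptions 1–3, the index (3) makes precise the idea that an objective is sensitive relative to the available data. When the index is large, it gives the attainable regret to leading order, and ESO is exponentially worse at some parameter. Among regular mixtures of VaR, exactly those satisfying (5) and (6) attain this regret uniformly. The right amount of hedging lies strictly between averaging and the worst case, and it depends on the moment of regret that the decision maker cares about.

Three questions remain. The theorems concern exact solutions of (2), and the optimal risk measures depend on far posterior tails, so the simulation effort they require needs study. Assumption 2 can fail when capacities are bounded or discrete, and a different index may then be needed. Finally, nonparametric input models require a substitute for the dimension $p$ in (5).
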